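# The Cost of Detecting the Window Size for Variable Rebalanced Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaivoronski and Stella proposed to follow a nonstationary market by holding the constant rebalanced portfolio which was best on a window of recent periods. They asked how the size of this window can be detected from observations. We determine how well any deterministic detection rule can do in the worst case. There are $m$ stocks and $n$ periods, the price relatives of each period are within a factor $R>1$ of each other, and the benchmark may change its portfolio $k\ge1$ times. For $n/k\ge C(R)m^{10}$ the minimax regret is, up to factors depending only on $R$, equal to $\sqrt{kn}$ for two stocks and $\sqrt{mkn\log(n/k)}$ for three or more. In the latter case no rule beats restarting at fixed dates by more than a constant factor.

We also construct a randomized rule which uses a single window in each period and has regret $O(km\log^2n)$ with high probability. Finally, for quadratic payoffs in a fixed dimension of at least four, where the windows give ordinary moving averages, the deterministic minimax regret against one change is $n^{1/3}$ up to logarithmic factors.

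KEYWORDS: variable rebalanced portfolios, sliding window, switching regret, lower bounds, nonstationary optimization

## 1 Introduction

A universal portfolio matches the growth rate of the best constant rebalanced portfolio without statistical assumptions on prices [5]. Gaivoronski and Stella [8] showed that, in bounded and nondegenerate markets, it is enough to hold the portfolio which has been best so far. Its wealth falls short of the benchmark by a factor polynomial in the number of periods. The nondegeneracy condition was removed in [9].

For nonstationary markets, [8] introduced the *successive variable rebalanced portfolio*, which is optimized over the last $h$ periods only. The first open issue listed there is the detection of $h$ from market observations. One may hope that a good detection rule retains the polynomial guarantee against a benchmark which changes a few times. We show that every deterministic rule fails to do so, even for one change, and we find the order of the failure.

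Let $z^1,\dots,z^n\in(0,\infty)^m$, $m\ge2$, be the vectors of price relatives. We fix $R>1$ and assume only that

$$\max_i z_i^t\le R\min_i z_i^t,\qquad t=1,\dots,n. \tag{1}$$

A portfolio is a point $x$ of the unit simplex $X$. Its payoff in period $t$ is $f_t(x)=\log\langle z^t,x\rangle$. Put

$$F_{s,t}(x)=\sum_{u=s}^t f_u(x),\qquad V(s,t)=\max_{x\in X}F_{s,t}(x),$$

with empty sums equal to zero.

**Definition 1 (Window rule)** A window rule starts with the uniform portfolio $x^1$. In each period $t\ge2$ it chooses a size $h\in\{1,\dots,t-1\}$ and holds a maximizer $x^t$ of $F_{t-h,t-1}$. For a *deterministic* rule, both choices are arbitrary functions of $z^1,\dots,z^{t-1}$. A *randomized* rule may also toss coins.

**Definition 2 (Regret with $k$ changes)** For $k\ge1$ let

$$\rho_k=\max\sum_{t=1}^n f_t(v^t)-\sum_{t=1}^n f_t(x^t),$$

where the maximum is over sequences $v^1,\dots,v^n\in X$ which change value at most $k$ times. Denote by $\rho^*(n,k,m)$ the infimum over deterministic window rules of the supremum of $\rho_k$ over markets satisfying (1). The rule may depend on $n,k,m,R$.

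Our main result, contained in Theorems 1 and 2, is that for $n/k\ge Cm^{10}$

$$\rho^*(n,k,m)\asymp\begin{cases}\sqrt{kn},&m=2,\\ \sqrt{mkn\log(n/k)},&m\ge3.\end{cases} \tag{2}$$

Here and in Sections 2–4, the positive constants $c,C$ and all implied constants depend only on $R$. Thus one change of the benchmark can cost a factor $e^{c\sqrt n}$ in wealth. For $m\ge3$ the order (2) is attained by a schedule of windows fixed in advance, so detection cannot improve it.

Strategies which spread wealth over many candidates behave differently. Switching portfolios go back to [17], mixtures of restarted algorithms were studied in [10], and regret $O(km\log(mn))$ is attainable even without (1) [18]. By (2), deterministic selection of one window is exponentially worse in regret than such mixing. Theorem 3 shows that random selection closes this gap up to a logarithmic factor.

Section 2 proves the lower bound, and Section 3 gives rules which attain it. Section 4 treats randomized rules. Section 5 turns to moving averages, where the constraints are inactive and the exponent becomes $1/3$.

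Window selection has mostly been studied under stochastic assumptions [2, 11, 14, 16]. For independent observations and under regularity conditions, a deterministic rule is minimax optimal up to logarithmic factors [11]. Our results show that this optimality does not extend to individual sequences. Advantages of averaging over windows were found for particular models with breaks in [15], and window portfolios are aggregated with trading costs in [12]. We know of no earlier lower bound of the type (2).

Our adversary simulates the rule, as in the classical proof that deterministic choice among experts has linear regret [3]. That proof does not apply here, because the portfolios of different windows are tied to the data and to each other. Indeed, the regret in (2) is sublinear.

## 2 Lower bound for deterministic window rules

The construction uses a stock which falls for a long time and then begins to rise. A rule which ignores the rise loses to a benchmark which switches to this stock. A rule which buys the stock must have shortened its window, and a short window produces positions large enough to be punished.

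Put $\epsilon=\min\{1/3,(R-1)/(R+1)\}$ and

$$d=0\ \text{ if } m=2,\qquad d=1\ \text{ if } 3\le m\le2^{12},\qquad d=\lfloor(m-1)/2\rfloor\ \text{ if } m>2^{12}.$$

Select one *signal* stock and $d$ disjoint pairs of other stocks. For a portfolio, let $a$ be the weight of the signal stock and $b_i$ the difference of the two weights in pair $i$. The attainable values are exactly those with $a\ge0$ and $a+\|b\|_1\le1$.

We use three kinds of periods. Price relatives which are not listed equal 1, so (1) holds.

| Period | Price relatives | Payoff |
|---|---|---|
| rise | signal stock: $1+\epsilon$ | $\log(1+\epsilon a)$ |
| fall | signal stock: $1-\epsilon$ | $\log(1-\epsilon a)$ |
| test $\xi=\pm e_i$ | pair $i$: $1\pm\epsilon$ and $1\mp\epsilon$ | $\log(1+\epsilon\langle\xi,b\rangle)$ |

A *neutral* portfolio, with $a=0$ and $b=0$, always has payoff zero. We call the negative of a payoff a *loss*. The loss in a fall is at least $\epsilon a$.

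**Definition 3 (Block)** Fix a deterministic rule and an integer $J\ge1$. A block consists of $16J$ falls followed by an *alarm*. The alarm is built by repeating the following steps.

1. Compute the portfolio which the rule will hold in the next period.
2. If $a=0$, append a rise. Otherwise append a *response*. This is a string of at most three tests and falls, which contains at most two falls and ends with a fall.
3. Stop if the alarm contains $8J$ rises or $J$ responses. In the first case it is *missed*, and in the second it is *caught*.

A block has at most $27J$ periods. The rule earns nothing in the rises and at most zero in the falls. Our market will begin with a sequence of blocks having the same $J$.

**Lemma 1** *Consider the window chosen at the start of a response. Let it contain $P$ rises, $N$ falls and $T_i$ tests of pair $i$, and let $S$ be the sum of its test vectors. Then the window lies in the current block, and $N<P\le8J$. Moreover, either $a+\|b\|_1=1$, or*

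$$\epsilon a=\frac{P-N}{P+N}\ge\frac1{2N+1},\qquad \epsilon b_i=\frac{S_i}{T_i}\quad\text{whenever }T_i>0. \tag{3}$$

**Proof.** The last period of the window is a rise or a fall, so $P+N\ge1$. The objective is

$$P\log(1+\epsilon a)+N\log(1-\epsilon a)+\sum_i\Big(\tfrac{T_i+S_i}2\log(1+\epsilon b_i)+\tfrac{T_i-S_i}2\log(1-\epsilon b_i)\Big).$$

If $P\le N$, it is strictly decreasing in $a$, and every maximizer has $a=0$. Hence $P>N$.

A window which meets $r+1\ge2$ blocks has $N\ge16Jr\ge8J(r+1)\ge P$. So the window lies in the current block. Finally, if $a+\|b\|_1<1$, then all partial derivatives vanish, which gives (3). ◇

**Lemma 2** *Let $J\ge Cm^5$. After any sequence of blocks, the responses of the next block can be chosen so that one of the following holds.*

1. *The alarm is caught, and the loss of the rule in the block is at least $D$. Here $D=c$ for $m=2$ and $D=cm\log J$ for $m\ge3$.*
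2. *The alarm is missed, and the loss of the rule in the block is at least $-\epsilon J$.*

**Proof.**

*Case $d=0$.* Let each response be one fall. By Lemma 1 its loss is at least $\min\{\epsilon,1/(16J)\}\ge\epsilon/(16J)$. All losses are nonnegative, and a caught alarm costs at least $\epsilon/16$.

*Case $d=1$.* Give each test the sign opposite to the value of $b$ which the rule holds in that period, or either sign if $b=0$. Its loss is then at least $\epsilon|b|$, so again all losses are nonnegative.

The first response is (test, fall). Each later response is (fall) if $a\ge|b|$, and (test, test, fall) otherwise. Before response $j\ge2$, the alarm therefore contains $j-1$ falls and an odd number of tests, which is less than $2j$.

If $a+|b|=1$, then $\max\{a,|b|\}\ge1/2$. Otherwise (3) applies, and there are two possibilities.

- The window contains the first test of the block. Then it contains all of them, so $S$ is odd and $\epsilon|b|\ge1/(2j)$.
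- The window starts after that test. Then $N\le j-1$, so $\epsilon a\ge1/(2j)$.

In every case response $j$ costs at least $\epsilon/(2j)$. A caught alarm costs at least $\sum_{j=2}^J\epsilon/(2j)\ge(\epsilon/4)\log J$. This suffices because $m\le2^{12}$.

*Case $d\ge2^{11}$.* Draw $\xi_1,\dots,\xi_J$ independently and uniformly from $\{\pm e_1,\dots,\pm e_d\}$. Response $j$ is (fall, test $\xi_j$, fall) if $\epsilon a\ge d/(16j)$, and (test $\xi_j$, fall) otherwise.

The portfolio held during the test is determined by $\xi_1,\dots,\xi_{j-1}$. The conditional expected loss in the test is therefore

$$-\frac1{2d}\sum_i\log(1-\epsilon^2b_i^2)\ge\frac{\epsilon^2\|b\|_2^2}{2d}\ge0. \tag{4}$$

Put $j_0=\lceil d^4/\epsilon^2\rceil$ and fix $j\ge j_0$. Let $S(h)$ be the sum of $\xi_{j-h},\dots,\xi_{j-1}$, and let $T_i(h)$ count those which test pair $i$. Define the event

$$E_j=\Big\{\|S(h)\|_2^2\ge h/2\ \text{ and }\ \max_iT_i(h)\le2h/d\ \text{ for all integers } h\in[j/d,\,j)\Big\}.$$

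We first show that $\mathbf P(E_j)\ge1/2$. The process $\|S(h)\|_2^2-h$ is a martingale in $h$, with variance $\sum_{i<h}4i/d\le2h^2/d$. By Kolmogorov's inequality, its absolute value reaches $H/2$ at some $h\le2H$ with probability at most $32/d$. At most $1+\log_2d$ ranges $[H,2H]$ cover $[j/d,j)$.

Similarly, $T_i(h)-h/d$ is a martingale with variance at most $j/d$. It reaches $j/d^2$ with probability at most $d^3/j$. Hence

$$1-\mathbf P(E_j)\le\frac{32(1+\log_2d)}d+\frac{d^4}j\le\frac12.$$

Next we show that if $E_j$ holds and response $j$ takes place, its conditional expected loss is at least $d/(16j)$. If $\epsilon a\ge d/(16j)$, the first fall gives this. So assume $\epsilon a<d/(16j)$, which implies $a\le1/2$.

If $a+\|b\|_1=1$, then $\|b\|_2^2\ge1/(4d)$, and (4) is at least $\epsilon^2/(8d^2)\ge d/(16j)$.

Otherwise (3) holds. Let the window contain $h$ tests. If $h<j/d$, it starts after the first test of the block, so $N\le2h+1$. Then $2N+1\le16j/d$, which contradicts (3). Thus $j/d\le h<j$, and (4) is at least

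$$\frac1{2d}\sum_{i:\,T_i>0}\frac{S_i^2}{T_i^2}\ge\frac1{2d}\cdot\frac{h/2}{(2h/d)^2}\ge\frac d{16j}.$$

Now put $Z=\sum_{j=j_0}^Jd/(16j)$, and let $\pi$ be the probability that the alarm is missed. All $J$ responses take place in a caught alarm. So the expected loss in the block is at least $Z(1/2-\pi)$, and some outcome of the draws satisfies

$$\text{loss}+Z\cdot\mathbf 1\{\text{missed}\}\ge Z/2.$$

Fix this outcome. We have $Z\le Jd/(16j_0)\le\epsilon J$. For $C$ large we also have $J\ge j_0^{5/4}$, so $Z\ge(d/80)\log J$. Since $d\ge m/3$, the lemma follows. ◇

**Theorem 1** *Let $m\ge2$, $k\ge1$ and $n/k\ge Cm^{10}$. For every deterministic window rule there is a market satisfying (1) on which*

1. *$\rho_k\ge c\sqrt{kn}$, if $m=2$;*
2. *$\rho_k\ge c\sqrt{mkn\log(n/k)}$, if $m\ge3$.*

**Proof.** Put $\nu=n/k$. Let $g=1$ for $m=2$ and $g=m\log\nu$ otherwise, and take $J=\lceil\sqrt{\nu g}\,\rceil$. For $C$ large, Lemma 2 applies and $108J\le\nu$. Since $\log J\ge\frac12\log\nu$, we have $D\ge cg$.

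Append blocks given by Lemma 2 until $\lceil k/2\rceil$ alarms have been missed or $\lfloor n/(27J)\rfloor$ blocks have been used. In the remaining periods let all price relatives equal 1.

The benchmark holds the signal stock during missed alarms and a fixed neutral portfolio otherwise. If $\lceil k/2\rceil$ alarms are missed, it stays in the signal stock after the last one. It thus makes at most $k$ changes. In each missed alarm it earns at least

$$8J\log(1+\epsilon)+2J\log(1-\epsilon)\ge6\epsilon J-3\epsilon J.$$

A block therefore contributes at least $2\epsilon J$ to the regret if its alarm is missed, and at least $D$ if it is caught. Either $\lceil k/2\rceil$ alarms are missed, or at least $n/(27J)-k\ge n/(36J)$ are caught. Consequently

$$\rho_k\ge\min\Big\{\epsilon kJ,\ \frac{nD}{36J}\Big\}\ge c\sqrt{kng}.\qquad ◇$$

## 3 Window rules which attain the lower bound

Rescaling $z^t$ changes neither the maximizers nor the regret, so assume $\max_iz_i^t=1$. Then $1/R\le\langle z^t,x\rangle\le1$ on $X$, and

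$$|f_t(x)-f_t(y)|\le R\,|\langle z^t,x-y\rangle|. \tag{5}$$

The Hessian of $f_u$ is at most $-z^u(z^u)^T$. Together with first order optimality, this shows that a maximizer $x^*$ of $F_{s,t}$ satisfies

$$V(s,t)-F_{s,t}(y)\ge\frac12\sum_{u=s}^t\langle z^u,y-x^*\rangle^2,\qquad y\in X. \tag{6}$$

Fix a way of breaking ties, and for $s<t$ let $x_s^t$ maximize $F_{s,t-1}$. Put $x_t^t=x_{t-1}^t$ for $t\ge2$, and let $x_1^1$ be uniform. A window rule may hold any $x_s^t$ with $s\le t$ in period $t$.

The next lemma is essentially the bound of [9] for following the leader. We include the proof because its estimate (7) is needed later.

**Lemma 3** *The numbers $\delta_t=V(s,t)-V(s,t-1)-f_t(x_s^t)$, $t\ge s$, are nonnegative, and*

$$V(s,s+\tau-1)-\sum_{t=s}^{s+\tau-1}f_t(x_s^t)\le\Lambda(\tau):=5R^2m\log(1+\tau).$$

**Proof.** For $\beta>0$ put $M_t=\beta I+\sum_{u=s}^tz^u(z^u)^T$ and $\lambda_t=(z^t)^TM_t^{-1}z^t$. Then $\lambda_t=1-\det M_{t-1}/\det M_t\le\log(\det M_t/\det M_{t-1})$. Summing, and bounding the last determinant through the trace, we get

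$$\sum_{t=s}^{s+\tau-1}\lambda_t\le m\log(1+\tau/\beta). \tag{7}$$

Let $x=x_s^t$ and let $y$ maximize $F_{s,t}$. Then $0\le\delta_t=F_{s,t}(y)-F_{s,t}(x)\le f_t(y)-f_t(x)$. By (5), the Cauchy–Schwarz inequality and (6),

$$\delta_t^2\le R^2\lambda_t\,(y-x)^TM_t(y-x)\le2R^2\lambda_t(\delta_t+\beta).$$

Hence $\delta_t\le2R^2\lambda_t+\beta$. Take $\beta=1/\tau$ and sum over $t$. ◇

For $m\ge3$, the standard device of periodic restarts (see, e.g., [1]) now matches Theorem 1. For two stocks we remove the logarithm, using the fact that the portfolios lie on a line.

**Theorem 2** *Let $m\ge2$, $k\ge1$ and $n/k\ge Cm^{10}$. Under (1):*

1. *A rule whose window sizes depend only on $t,n,k,m$ guarantees $\rho_k\le C\sqrt{mkn\log(n/k)}$.*
2. *For $m=2$, a deterministic window rule which knows $n$ and $k$ guarantees $\rho_k\le C\sqrt{kn}$.*

**Proof.** Put $\nu=n/k$.

1\. Cut time into intervals of length $B=\lceil\sqrt{\nu m\log\nu}\,\rceil\le\nu$, and hold $x_s^t$ in the interval starting at $s$. An interval on which the benchmark is constant costs at most $\Lambda(B)$. At most $k$ intervals remain, and each costs at most $B\log R$. So $\rho_k\le\lceil n/B\rceil\Lambda(B)+kB\log R$, as required.

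2\. Identify a portfolio with its first coordinate. Put $\alpha_t=|z_1^t-z_2^t|\le1$ and $B=\lceil\sqrt\nu\,\rceil$. Cut time into *segments*, closing each one as soon as its sum of $\alpha_t$ reaches $B$. Let $\sigma(t)$ be the first period of the segment preceding the one which contains $t$, with $\sigma(t)=1$ in the first segment. Call the portfolios $x_s^t$ with $s\le\sigma(t)$ *admissible*. They are known before period $t$.

We first construct a good convex combination of admissible portfolios. For a set $K\subset\{2,\dots,n\}$ with $|K|\le k$, let $s_K(t)$ be the largest element of $K\cup\{1\}$ not exceeding $t$. Strategy $K$ holds $x_s^t$ with $s=\min\{s_K(t),\sigma(t)\}$.

This index differs from $s_K(t)$ in at most $2k$ segments. By (5), Lemma 3 and concavity of $\Lambda$, the regret of strategy $K$ against a benchmark with changes in $K$ is at most

$$(k+1)\Lambda(\nu)+2kR(B+1).$$

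There are at most $(e\nu)^k$ sets $K$. Divide the initial wealth equally among their strategies. The resulting portfolio $w^t$ is a convex combination of admissible portfolios. Its regret exceeds the last display by at most $k\log(e\nu)$, and so is $O(\sqrt{kn})$.

Our rule holds the admissible portfolio nearest to $w^t$. To bound the cost of rounding, take $s<\sigma(t)$ and put $\Delta=|x_s^t-x_{s+1}^t|$. The interval $[s+1,t-1]$ contains the preceding segment. If that segment has $\tau$ periods, its sum of $\alpha_u^2$ is at least $B^2/\tau$. By (6), optimality of $x_s^t$, and (5),

$$\frac{B^2}{2\tau}\Delta^2\le F_{s+1,t-1}(x_{s+1}^t)-F_{s+1,t-1}(x_s^t)\le f_s(x_s^t)-f_s(x_{s+1}^t)\le R\Delta.$$

Thus $\Delta\le2R\tau/B^2$, and some admissible portfolio is within $R\tau/B^2$ of $w^t$. Rounding costs at most $R^2(B+1)\tau/B^2$ over the current segment, and nothing in the first segment. The total is at most $2R^2n/B=O(\sqrt{kn})$. ◇

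## 4 Randomized window rules

A randomized rule can react cautiously to an alarm by using a short window with small probability. The rule below uses a variant of the product update of [4], with most of the weight on a default strategy as in [7]. Its restarts are paid for by earlier gains, an idea used for portfolios in [13].

Put $\Lambda=\Lambda(n)$ and $\eta=1/(4\Lambda)$.

**Definition 4 (Randomized variable rebalanced portfolio)** Time is divided into epochs. In an epoch starting at $s_0$, the default portfolio is $\bar x^t=x_{s_0}^t$. Period $t$ consists of the following steps.

1. Introduce a new weight $w_t=1/(4n)$.
2. Hold $x_s^t$ with probability $w_s$, for $s_0\le s\le t$, and hold $\bar x^t$ with the remaining probability.
3. Multiply each $w_s$ by $2-\exp(-\eta r_s^t)$, where $r_s^t=f_t(x_s^t)-f_t(\bar x^t)$.
4. If $\sum_sw_s\ge1/2$, end the epoch and discard its weights.

In step 2 the weights sum to at most $3/4$. Since $|\eta r_s^t|\le\eta\log R\le1/8$, they remain in $(0,1]$ after step 3.

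**Theorem 3** *Assume (1) and let $0<\gamma<1$. With probability at least $1-\gamma$, the rule of Definition 4 satisfies, for all $k\ge1$,*

$$\rho_k\le5R^2m\log(1+n)\,\big(8k\log(4n)+4\log(1/\gamma)\big).$$

*This holds even if $z^t$ depends on the random choices made before period $t$.*

**Proof.** Fix an epoch. Let $\theta\ge0$ be the largest of the sums $\sum_{u=s}^tr_s^u$ over its subintervals $[s,t]$. We first bound $\theta$.

For $s\le u$ in the epoch, the first assertion of Lemma 3 gives

$$F_{s,u-1}(\bar x^u)\ge V(s_0,u-1)-V(s_0,s-1)\ge\sum_{v=s}^{u-1}f_v(\bar x^v).$$

By its second assertion, $V(s,u-1)-F_{s,u-1}(\bar x^u)\le\theta+\Lambda$. Take $M_u$ from the proof of Lemma 3 with $\beta=1$. Then (6) yields

$$(x_s^u-\bar x^u)^TM_u(x_s^u-\bar x^u)\le2(\theta+\Lambda)+3\le2\theta+3\Lambda.$$

Together with (5), the Cauchy–Schwarz inequality and (7), this gives

$$\sum_{u=s}^t(r_s^u)^2\le\frac\Lambda5(2\theta+3\Lambda). \tag{8}$$

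For $|y|\le1/8$ the second derivative of $\log(2-e^{-y})$ is at least $-4$, so $\log(2-e^{-y})\ge y-2y^2$. Since the weights never exceed 1,

$$\eta\sum_{u=s}^tr_s^u\le\log(4n)+2\eta^2\sum_{u=s}^t(r_s^u)^2.$$

By (8), $\theta\le4\Lambda\log(4n)+(2\theta+3\Lambda)/10$. Hence $\theta\le\bar\theta:=5\Lambda\log(4n)+\Lambda/2$.

Let there be $E$ epochs. Cut each of them at the changes of the benchmark. The regret of the default is at most $\Lambda$ on the first piece of an epoch, and at most $\bar\theta+\Lambda$ on any other piece. In total it is at most

$$E\Lambda+k(\bar\theta+\Lambda). \tag{9}$$

It remains to compare the rule with the default. Put $r^t=f_t(x^t)-f_t(\bar x^t)$, and let $\Delta_t$ be the change of $\sum_sw_s$ in step 3. Conditionally on the past and on $z^t$,

$$\mathbf E\,e^{-\eta r^t}=1-\Delta_t\le e^{-\Delta_t}.$$

So $\exp\sum_t(\Delta_t-\eta r^t)$ has expectation at most 1.

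The weights introduced in one epoch sum to at most $1/4$. The sum of $\Delta_t$ is therefore at least $1/4$ over a completed epoch, and at least $-1/4$ over an unfinished one. By Markov's inequality, with probability at least $1-\gamma$,

$$\sum_tr^t\ge(E-2)\Lambda-4\Lambda\log(1/\gamma).$$

Subtracting this from (9) cancels $E$ and gives the stated bound. ◇

## 5 Moving averages and directions for further research

Section 2 relies on the constraint $a\ge0$, so it is natural to ask whether the polynomial cost is only a boundary effect. Like the main theorem of [8], our definitions make sense for general concave payoffs. Consider

$$X=[-1,1]^q,\qquad f_t(x)=-\|x-y^t\|^2,\qquad y^t\in X, \tag{10}$$

with the Euclidean norm and $x^1=0$. The maximizer over a window is the average of its observations, and the constraints play no role. The cost remains polynomial, with a different exponent.

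**Theorem 4** *Fix $q\ge4$. For payoffs (10), $k=1$ and all large $n$, the minimax regret of deterministic window rules lies between*

$$c\,n^{1/3}(\log n)^{-8/3}\quad\text{and}\quad C\,n^{1/3}\log n,$$

*where $c,C>0$ depend only on $q$. The upper bound holds for every $q\ge1$.*

**Proof.**

*1. Upper bound.* The numbers $\delta_t$ of Lemma 3 now equal $\|y^t-x_s^t\|^2/(t-s+1)$. Their sum is at most $\Lambda:=4q(1+\log n)$. Put $H=\lceil n^{2/3}\rceil$ and $\Gamma=\Lambda(\log_2n+3)$.

Divide time into epochs, and epochs into rounds. In an epoch starting at $s_0$, the first round has one period, and a round starting at $s>s_0$ has $\min\{H,s-s_0\}$ periods. In a round starting at $s$ the rule holds $x_s^t$. The round and the epoch are terminated after period $t$ if

$$Q_t:=V(s_0,s-1)+V(s,t)-V(s_0,t)\ge\Gamma.$$

Let $U$ be the sum of the values $V$ over the rounds of an epoch. An epoch has at most $\log_2n+3$ rounds shorter than $H$. So the rule earns at least

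$$\sum_{\text{epochs}}(U-\Gamma)-n\Lambda/H.$$

In a terminated epoch $U-\Gamma\ge V(s_0,t)$. Hence the benchmark earns at most $U-\Gamma$ in every epoch, except possibly the last one and the one containing its change. In those epochs it earns at most the value $V$ of each round on which it is constant.

It remains to treat a round inside which the benchmark changes. Such a round starts at some $s>s_0$. Let $\mu$ be the average of $y^{s_0},\dots,y^{s-1}$ and put $h=t-s+1$. Then

$$Q_t=\frac{s-s_0}{h(s-s_0+h)}\Big\|\sum_{u=s}^t(y^u-\mu)\Big\|^2\ge\frac1{2H}\Big\|\sum_{u=s}^t(y^u-\mu)\Big\|^2.$$

Before the last period of the round, $Q_t<\Gamma$. Therefore the sum of $y^u-\mu$ over any subinterval of the round has norm $O(\sqrt{H\Gamma})$.

Since $f_u(x)-f_u(\mu)\le2\langle x-\mu,y^u-\mu\rangle$, the benchmark gains $O(\sqrt{H\Gamma})$ over the constant $\mu$ in this round. The constant $\mu$ earns at most the value of the round. Altogether

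$$\rho_1\le n\Lambda/H+2\Gamma+O(\sqrt{H\Gamma})=O(n^{1/3}\log n).$$

*2. Lower bound.* Let $S_h$ be simple random walk on $\mathbb Z^3$. By the theorem of Dvoretzky and Erdős [6], almost surely $\|S_h\|\ge\sqrt h/\log^2(h+1)$ for all large $h$. Also, with positive probability the walk never returns to zero. So there are absolute constants $p>0$ and $c_0\in(0,1]$ such that

$$\mathbf P\big(\|S_h\|\ge c_0\sqrt h/\log^2(h+1)\text{ for all }h\ge1\big)\ge p.$$

Put

$$\kappa=c_0/\log^2(n+1),\qquad \ell=\lceil(\kappa^4n)^{1/3}\rceil,\qquad H=\lceil160\ell^2/\kappa^2\rceil.$$

We use only four coordinates and write $x=(\alpha,w)\in\mathbb R\times\mathbb R^3$. Call $f_t(x)-f_t(0)=2\langle x,y^t\rangle-\|x\|^2$ the *gain* of $x$.

A block begins with $H$ noise observations $(0,\xi)$, where the $\xi$ are independent steps of the walk. The expected gain of the rule in these periods is nonpositive. The block is *good* if, for each $h\le H$, the last $h$ steps have a sum of norm at least $\kappa\sqrt h$. This has probability at least $p$.

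A good block continues with an alarm. Put $\sigma=-1$ if the sum of all earlier first coordinates is positive, and $\sigma=1$ otherwise. In step $j$ of the alarm, compute the point $(\alpha,w)$ of the rule and proceed as follows.

- If $\sigma\alpha\le\|w\|+2\ell/H$, *advance* with $y=(\sigma,-w/\|w\|)$, where $0/\|0\|=0$. The gain of the rule is at most $4\ell/H$.
- Otherwise *retreat* with $y=(-\sigma,0)$. The gain of the rule is at most $-2\sigma\alpha$.

Let $A_j$ be the number of advances minus the number of retreats in the first $j$ steps. The alarm stops, and is *caught*, as soon as $A_j<j/2$. If this has not happened after $\ell$ steps, it stops and is *missed*.

By induction, the running sum of first coordinates stays in $[-\ell,\ell]$. Indeed, while this holds, a window longer than $H$ has $|\alpha|\le2\ell/H$ and causes an advance. At step 1 any other window has $\alpha=0$, so $A_1=1$. The stopping condition then gives $0\le A_j\le\ell$, and the choice of $\sigma$ preserves the bound.

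Consider a retreat at step $j\ge2$. Its window has size $h\le H$. If $h\le j-1$, then $\sigma\alpha$ is a positive multiple of $1/h$, so $\sigma\alpha\ge1/j$. Otherwise the window contains $h'=h-j+1$ noise observations of the current block, and

$$j-1\ge A_{j-1}=h\sigma\alpha>h\|w\|\ge\kappa\sqrt{h'}-(j-1).$$

Thus $h\le5(j-1)^2/\kappa^2$, while $A_{j-1}\ge(j-1)/2$. In both cases $\sigma\alpha\ge\kappa^2/(10j)$.

An alarm caught at step $j$ contains more than $j/4$ retreats, which cost the rule at least $\kappa^2/20$ in total. The advances of any alarm gain at most $4\ell^2/H\le\kappa^2/40$. So a caught alarm costs at least $\kappa^2/40$. In a missed alarm the point $(\sigma/2,0)$ gains $A_\ell-\ell/4\ge\ell/4$, which exceeds the gain of the rule by at least $\ell/5$.

Draw the noise for $N=\lfloor n/(2H)\rfloor$ blocks in advance, and let $Y$ of them be good. Play these blocks, stopping after the first missed alarm if there is one. The benchmark starts at 0 and switches to $(\sigma/2,0)$ at the start of that alarm. In all remaining periods let the observation equal the current point of the benchmark.

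The noise periods make a nonnegative expected contribution to the regret. The other periods contribute at least

$$\min\{\ell/5,\ \kappa^2Y/40\}\ge\frac YN\min\{\ell/5,\ \kappa^2N/40\}.$$

Since $\mathbf EY\ge pN$ and $\kappa^2N\asymp\ell$, the expected regret is at least $c\ell$. Some outcome of the noise attains this value. ◇

Our lower bounds concern worst case sequences, which depend on the rule and the horizon, and rules which hold an exact maximizer over one unweighted window. The following questions remain open:

- the cost of adaptively chosen weights which decrease with the age of an observation;
- whether the extra logarithm in Theorem 3 is necessary;
- the exponent for moving averages in dimensions one to three.
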